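# Masked Diffusion Models Pay for Learned Orders in Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model with one noise schedule per position is an autoregressive model with a learnable order. Garg, Kohli and Sarawagi, who showed this, suspected that learned schedules raise the training variance, and left its mitigation open. We determine how far reweighting can mitigate it. Our measure is the least second moment of the token weights in an unbiased estimator that evaluates one mask per example. Suppose that the loss of an order on $L$ positions is a sum of pairwise terms. Then closing a fraction $\gamma$ of the gap between a random order and the best order multiplies this quantity by $\Theta(L^\gamma)$ in the worst case. Schedules of the form $1-t^{w_i}$ attain the upper bound. The lower bound holds for all order distributions, including data-dependent ones. With three-way terms, every fixed fraction of the gap can cost $\Theta(L)$, as a deterministic order does.

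## 1 Introduction

Autoregressive models commit to one order of generation, whereas masked diffusion models (MDMs) train on a uniformly random one (Ou et al., 2025; Zheng et al., 2025). Each choice has an advantage. A network of limited capacity may fit some orders much better than others. A random order, however, lets one forward pass supervise all masked positions equally.

Garg et al. (2025) connect the two. They show that a multivariate noise schedule defines a distribution over orders, and that the diffusion objective is the autoregressive loss averaged over it. Their learned schedules bring only small improvements on tabular data. They suggest increased variance as a cause and propose its mitigation as future work. Arriola and Kuleshov (2026) also observe that a strongly biased order concentrates the training signal on few tokens.

These observations leave room for a carefully chosen schedule to keep most of the benefit of a good order at little cost. We therefore ask: *how much variance must be paid for a given fraction of the benefit of the best order?*

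**Our Contributions** We compute the optimal weighting for every order distribution (Proposition 3.1). For pairwise losses, we construct schedules that capture a fraction $\gamma$ of the benefit at cost $O(L^\gamma)$ (Proposition 3.2), and prove a lower bound that matches up to an absolute constant (Proposition 3.3). For three-way losses the cost becomes linear in $L$ (Proposition 3.5). Section 4 builds the tabular distributions behind the lower bounds, and shows that on them our cost is the actual variance of the output-bias gradient, up to normalization.

## 2 Background

A sample $x$ has $L\ge2$ columns. Logarithms are natural unless marked, and $\|\cdot\|$ is the Euclidean norm. We use a time-independent denoiser $\mu$. When the masked set is $M$, its loss at $i\in M$ is $\ell_x(M,i)=-\log\mu(x_i\mid x_{M^c})$.

An order $\pi$ lists the columns as they are decoded. Its *steps* are the $L$ pairs $(\{\pi(k),\dots,\pi(L)\},\pi(k))$, and $-LL_\pi(x;\mu)$ is the sum of $\ell_x$ over these steps. We put $\sigma_{ij}(\pi)=1$ if $i$ is decoded before $j$, and $\sigma_{ij}(\pi)=-1$ otherwise.

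Under schedules $\alpha_{t,i}$, the columns have independent transition times with distribution functions $1-\alpha_{t,i}$. Let $P$ be the law of the resulting order. Garg et al. (2025, Proposition 3.1) show that the diffusion loss at $x$ is

$$\mathbb E_{\pi\sim P}[-LL_\pi(x;\mu)]=\sum_{M}\sum_{i\in M}f_P(M,i)\,\ell_x(M,i),\tag{1}$$

where we write $f_P(M,i)$ for the probability that $(M,i)$ is a step. Note that $\sum_{M,i}f_P(M,i)=L$.

Their experiments use *power schedules*, $\alpha_{t,i}=1-t^{w_i}$ with $w_i>0$. In the time $u=-\log t$, column $i$ is then decoded at an exponential time of rate $w_i$. In particular $\mathbb E\,\sigma_{ij}=(w_i-w_j)/(w_i+w_j)$.

Our lower bounds allow an arbitrary *order sampler*, meaning a family $P=(P_x)$ of order laws that may depend on the whole sample. Its loss is

$$\mathcal L(P,\mu)=\mathbb E_x\mathbb E_{\pi\sim P_x}[-LL_\pi(x;\mu)].$$

The variational objectives for such samplers add a nonnegative divergence term (Wang et al., 2025; Hong et al., 2026). Omitting it only strengthens a lower bound.

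## 3 The Trade-off between Order and Variance

### 3.1 Variance as a Property of the Order Distribution

An *estimator* draws a mask $M$ and a real weight vector $W$ supported on $M$, runs the network once, and returns

$$\widehat{\mathcal L}=\sum_{i\in M}W_i\,\ell_x(M,i).$$

It is *unbiased for $P$* if its mean is (1) for every table of losses. Equivalently, $\mathbb E[W_i\mathbf 1\{M=T\}]=f_P(T,i)$ for all $T$ and $i\in T$. This covers importance sampling of times or masks, and averaging over the next decoded column.

The *variance factor* $V(P)$ is the minimum of $\mathbb E\|W\|^2/L$ over unbiased estimators. For a data-dependent sampler we set $V(P)=\mathbb E_xV(P_x)$. If the columns contribute uncorrelated noise of unit variance, the estimate carries noise of variance $\mathbb E\|W\|^2$. Proposition 4.1 makes this interpretation precise for our instances.

**Proposition 3.1.** *For every order law $P$,*

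$$V(P)=\frac1L\Big(\sum_M\|f_P(M,\cdot)\|\Big)^2.\tag{2}$$

*Thus $V\le4$ for the uniform order, and $V\le L$ always, with equality for a deterministic order. If $n_{\rm b}$ arbitrarily coupled estimators have an unbiased sum, their values of $\mathbb E\|W\|^2$ add up to at least $LV(P)/n_{\rm b}$.*

*For a power schedule, importance sampling of the time alone attains*

$$\frac{\mathbb E\|W\|^2}{L}\le\min\Big\{\frac4L\Big(\sum_a\sqrt{n_a}\Big)^2,\ \ 5(1+\log\kappa)\Big\},\tag{3}$$

*where the $n_a$ are the multiplicities of the distinct exponents and $\kappa=\max_iw_i/\min_iw_i$.*

The statement on coupled estimators shows that stratifying the masks across a batch does not evade $V$.

To measure the benefit of an order, fix the data distribution and a denoiser with finite expected losses. Define

$$C(\pi)=\mathbb E_x[-LL_\pi(x;\mu)],\qquad \bar C=\frac1{L!}\sum_\pi C(\pi),\qquad \Gamma=\bar C-\min_\pi C(\pi).$$

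Here $\bar C$ is the loss of an ordinary MDM, and $\Gamma$ is the most that a schedule can save. We say that $C$ has *degree $k$* if it is a sum of terms that each depend only on the relative order of at most $k$ columns.

For example, $C$ has degree 2 if the expected excess loss of each prediction, relative to the true conditional, is additive over the visible columns. This is because the true conditional entropies have the same sum in every order.

### 3.2 Pairwise Losses Obey a Power Law

**Proposition 3.2.** *There is an absolute constant $c_0$ with the following property. If $C$ has degree 2 and $0\le\gamma<1$, then some power schedule has loss at most $\bar C-\gamma\Gamma$ and satisfies $V\le c_0L^\gamma$. Importance sampling of the time attains this bound.*

Cutting the best order into contiguous blocks does not suffice. If each column benefits equally from its predecessor alone, $T$ blocks capture only a fraction $(T-1)/(L-1)$ of $\Gamma$. Algorithm 1 instead enforces the order on a random cyclic window of $k$ out of $m$ distance scales.

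> **Algorithm 1** Schedule Sampler
>
> **Require:** columns numbered in the target order; $m=\lceil\log_2L\rceil$; an integer $1\le k<m$; a base $K>1$. Write $z_j=1-2^{-j}$.
>
> 1. Draw $r$ uniformly from $\{0,\dots,m-1\}$, and set $s=(r+k)\bmod m$.
> 2. If $s>r$, set $(v,p,q)=(0,\ 2^{-r},\ \sqrt{1-2^{-k}})$. Otherwise set $(v,p,q)=(2^{-r},\ 1,\ \sqrt{z_s/z_r})$.
> 3. Set $B_1=1$. Draw $A_1$ with $\Pr(A_1=a)=(1-q)q^a$ for $a\ge0$, where $0^0=1$.
> 4. For $i=2,\dots,L$, using independent randomness:
>    - set $B_i=B_{i-1}+\mathrm{Bernoulli}(v)$;
>    - set $A_i$ to $A_{i-1}$ (*hold*), $A_{i-1}+1$ (*advance*) or $0$ (*reset*), with probabilities $1-p$, $pq$ and $p(1-q)$.
> 5. Let $\phi_i$ be the lexicographic rank of $(B_i,A_i)$ among the distinct pairs that occur.
> 6. **Return** $w_i=K^{-\phi_i}$.

The construction rests on an exact identity:

$$\mathbb E\,\operatorname{sgn}(\phi_j-\phi_i)=k/m\qquad\text{for all }i<j.\tag{4}$$

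Exactness matters because the best order may violate some pairwise preferences, so the terms of $C$ can have either sign.

For the converse, let each column be a string of bits. A *bitwise denoiser* predicts a masked column by a product distribution over its bits. Each logit is an arbitrary function of the visible data plus its own bias. The only restriction on capacity is therefore the output layer.

**Proposition 3.3.** *For every $L\ge2$ there are a distribution on $L$ columns of $O(\log^3L)$ bits and a bitwise denoiser $\mu^*$ with the following properties.*

1. *In every order, $\mu^*$ is optimal among bitwise denoisers. Its function $C$ has degree 2, and $\Gamma$ is at least an absolute constant times $\bar C$.*
2. *For every $\gamma\in[0,1]$, every order sampler $P$ and every bitwise denoiser $\mu$,*

$$\mathcal L(P,\mu)\le\bar C-\gamma\Gamma\quad\Longrightarrow\quad V(P)\ge L^\gamma/4.$$

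So half of the benefit costs a factor of order $\sqrt L$. Richer schedules, data-dependent orders and retraining of the denoiser improve on power schedules by at most a constant in the worst case. Combining this with (3) also constrains the exponents.

**Corollary 3.4.** *On this distribution, suppose that a power schedule has exponent ratio at most $\kappa$ and captures a fraction $\gamma$ of $\Gamma$. Then $\kappa\ge\exp(L^\gamma/20-1)$, even if the exponents depend on $x$. In particular, a bounded ratio captures only a fraction $O(1/\log L)$.*

### 3.3 Three-Way Losses Force Linear Variance

**Proposition 3.5.** *For every $L\ge4$ and $\gamma\in(0,1]$ there is a distribution on $L$ columns with the following properties. One bitwise denoiser $\mu^*$ is optimal in every order, and its function $C$ has degree 3 with $\Gamma>0$. For every order sampler $P$ and every bitwise denoiser $\mu$,*

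$$\mathcal L(P,\mu)\le\bar C-\gamma\Gamma\quad\Longrightarrow\quad V(P)\ge\frac{(\gamma/9)^7}{80}\,L.$$

Since $V\le L$ always, this settles the dependence on $L$ in every degree. For fixed $0<\gamma<1$, the worst-case cost is $\Theta(L^\gamma)$ in degree 2 and $\Theta(L)$ in all higher degrees.

## 4 Tabular Instances

A *rule* is a pair $(J,i)$, where $i$ is a column and $J$ is a nonempty set of other columns. An order *respects* the rule if it decodes all of $J$ before $i$. Given a multiset of $n\ge1$ rules, let $N(\pi)$ count those that $\pi$ respects. Generate a row as follows.

- For each rule $(J,i)$, put two fresh uniform *source bits* in every column of $J$.
- Put one *check bit* for that rule in column $i$. It is the XOR of the $2|J|$ source bits and a fresh, unobserved noise bit $\xi\sim\mathrm{Bernoulli}(1/4)$.
- Pad all columns with independent $\mathrm{Bernoulli}(1/4)$ bits to length $b$, where $b$ is twice the largest unpadded length.

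Sources help to predict a check bit. A check bit tells us only about the parity of a pair of sources, which a bitwise denoiser cannot use. Let $\mu^*$ output the true conditional marginal of every bit.

**Proposition 4.1.** *Put $\eta=\frac34\log3-\log2>0$ and $\nu=\frac3{16}\log^23$.*

*(a) In every order $\mu^*$ is optimal among bitwise denoisers, and $C(\pi)=\mathrm{const}-\eta N(\pi)$.*

*(b) Let $(M,W)$ be independent of $x$, with $\mathbb E\|W\|^2<\infty$. At $\mu^*$, the gradient $\hat g$ of $\widehat{\mathcal L}$ with respect to the output biases has conditional mean zero given $(M,W)$, and*

$$\frac3{16}\le\frac{\mathbb E\|\hat g\|^2}{b\,\mathbb E\|W\|^2}\le\frac14,\qquad\quad \frac\nu2\le\frac{\mathbb E\operatorname{Var}(\widehat{\mathcal L}\mid M,W)}{b\,\mathbb E\|W\|^2}\le\nu.$$

*(c) For an order sampler $P$, let $\bar P=\mathbb E_xP_x$. Then $V(\bar P)\le V(P)$, and every bitwise denoiser $\mu$ satisfies*

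$$\mathcal L(P,\mu)\ge\mathbb E_{\pi\sim\bar P}\,C(\pi)-\Delta,\qquad \Delta=2\log L!+\sqrt{n\log L!}.$$

Part (b) identifies $V$ with two observable quantities. One is the variance of the bias gradient at the optimum. The other is the loss variance that remains after subtracting the best baseline depending on $(M,W)$.

**Corollary 4.2.** *On the distribution of Proposition 3.3, take any multivariate schedule that captures a fraction $\gamma$ of $\Gamma$, and any unbiased estimator drawn independently of $x$. At $\mu^*$, its bias-gradient variance is at least $\frac3{64}L^\gamma$ times that of the best estimator for the uniform order.*

Indeed, the first variance is at least $\frac3{16}bL\cdot L^\gamma/4$, and the second is at most $\frac14bL\cdot4$.

## 5 Discussion and Future Work

Reweighting cannot remove the variance cost of a learned order in general. For pairwise losses, a suitable schedule reduces it from $L$ to $O(L^\gamma)$, and no further in the worst case. These results do not establish that variance explains the experiments of Garg et al. (2025).

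The lower bounds concern weighted sums of token losses with one mask per example. They do not cover data-dependent control variates, or order-causal networks that evaluate every step of an order in one pass (Arriola and Kuleshov, 2026). They give a quantitative reason to use such networks.

The upper bound assumes that the best order is known, and we have not optimized its large constant. It controls $V$, but not correlations between columns through shared parameters or the noise in the schedule's own gradient. The optimal dependence on $\gamma$ in degree 3 remains open.

## References

- M. Arriola et al. Block diffusion: Interpolating between autoregressive and diffusion language models. ICLR, 2025.
- M. Arriola and V. Kuleshov. Set diffusion: Interpolating token orderings between autoregression and diffusion for fast and flexible decoding. arXiv:2607.01775, 2026.
- M. Charikar, K. Makarychev and Y. Makarychev. On the advantage over random for maximum acyclic subgraph. FOCS, 2007.
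- L. Colzani, E. Laeng and L. Monzón. Variations on a theme of Boole and Stein–Weiss. J. Math. Anal. Appl., 2010.
- P. Garg, B. Kohli and S. Sarawagi. Masked diffusion models are secretly learned-order autoregressive models. arXiv:2511.19152, 2025.
- V. Guruswami, R. Manokaran and P. Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. FOCS, 2008.
- C. Hong, S. Lee and J. C. Ye. Unifying masked diffusion models with various generation orders and beyond. arXiv:2602.02112, 2026.
- J. Kim, K. Shah, V. Kontonis, S. Kakade and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML, 2025.
- J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR, 2025.
- Ö. Özdemir and E. Akagündüz. Separating rate from signal in per-token masking schedules in diffusion language models. arXiv:2612.07723, 2026.
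- J. Shi, K. Han, Z. Wang, A. Doucet and M. K. Titsias. Simplified and generalized masked diffusion for discrete data. NeurIPS, 2024.
- E. M. Stein and G. Weiss. An extension of a theorem of Marcinkiewicz and some of its applications. J. Math. Mech., 1959.
- L. Turvey. Permutations from ranking independent random variables. arXiv:2610.11895, 2026.
- L. G. Valiant. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
- Z. Wang, J. Shi, N. Heess, A. Gretton and M. K. Titsias. Learning-order autoregressive models with application to molecular graph generation. ICML, 2025.
- K. Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. ICLR, 2025.

# Appendix

## A Related Work

Wang et al. (2025) learn data-dependent orders by variational inference. Hong et al. (2026) learn data-dependent power schedules with bounded exponents, a family covered by Corollary 3.4. Turvey (2026) determines the dimension of the set of order laws generated by independent times. The effect of the schedule on variance is studied by Shi et al. (2024) and Arriola et al. (2025), and is measured for per-token schedules by Özdemir and Akagündüz (2026). The closest observation to ours is the one by Arriola and Kuleshov (2026) recalled in the introduction. We know of no earlier bound relating loss reduction to variance over all order distributions. The use of latent bits and noisy checks to favor some orders follows Kim et al. (2025), whose obstruction is computational.

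A degree-2 loss is an instance of maximum acyclic subgraph. Charikar et al. (2007) show that a single cut captures a fraction $\Omega(1/\log L)$ of the advantage over a random order, and that this is tight. Guruswami et al. (2008) extend the hard instances to orderings with few levels. The idea of spreading weight over all distance scales comes from these works. Their bounds have unspecified constants, which in our problem would appear in the exponent of $L$. We obtain the exact exponent, and for arbitrary order distributions rather than orderings with few levels.

Keeping a subset of the distance scales is the idea behind Valiant's (1977) depth reduction. Our addition is the resetting counter, which gives the exact identity (4). Equation (2) is the classical calculation of an optimal importance sampler. The level-set identity (7) is a form of the theorem of Boole and of Stein and Weiss (1959); see also Colzani et al. (2010). We include its short proof.

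## B Proofs

### Proof of Proposition 3.1

Put $Z=\sum_T\|f_P(T,\cdot)\|$. For an unbiased estimator,

$$Z=\sum_T\big\|\mathbb E[W\mathbf 1\{M=T\}]\big\|\le\mathbb E\|W\|\le(\mathbb E\|W\|^2)^{1/2}.$$

Equality holds when $\Pr(M=T)=\|f_P(T,\cdot)\|/Z$ and $W=Zf_P(M,\cdot)/\|f_P(M,\cdot)\|$. This proves (2). For a batch, the same argument gives $Z\le\sum_j\mathbb E\|W^{(j)}\|\le(n_{\rm b}\sum_j\mathbb E\|W^{(j)}\|^2)^{1/2}$.

The uniform order has $Z=\sum_{k=1}^Lk^{-1/2}\le2\sqrt L$. In general $Z\le\sum_{M,i}f_P(M,i)=L$, with equality for a deterministic order.

For a power schedule, let $M_u$ contain each $i$ independently with probability $e^{-w_iu}$. Conditioning on the decoding time of $i\in T$ gives $f_P(T,i)=\int_0^\infty w_i\Pr(M_u=T)\,du$. So we obtain an unbiased estimator by drawing $u$ from a positive density $\rho$ and setting $M=M_u$ and $W_i=w_i\mathbf 1\{i\in M\}/\rho(u)$. The choice $\rho(u)\propto(\sum_iw_i^2e^{-w_iu})^{1/2}$ gives

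$$\mathbb E\|W\|^2=\Big(\int_0^\infty\Big(\sum_iw_i^2e^{-w_iu}\Big)^{1/2}du\Big)^2.\tag{5}$$

Group equal exponents and use subadditivity of the square root. The integral is then at most $\sum_a2\sqrt{n_a}$, which is the first bound in (3).

Expression (5) is invariant under scaling $w$, so assume $1\le w_i\le\kappa$. For $\psi(u)=(u+1)(u+1/\kappa)$ we have

$$\int_0^\infty\frac{du}{\psi(u)}\le1+\log\kappa,\qquad\int_0^\infty w_i^2e^{-w_iu}\psi(u)\,du=\frac2{w_i}+1+\frac1\kappa+\frac{w_i}\kappa\le5.$$

Cauchy–Schwarz in (5) gives the second bound. ∎

### Proof of Proposition 3.2

If $\Gamma=0$, use the uniform schedule. Otherwise number the columns so that the identity order is optimal, and write

$$\bar C-C(\pi)=\sum_{i<j}\beta_{ij}\sigma_{ij}(\pi),\qquad\Gamma=\sum_{i<j}\beta_{ij}.$$

For a map $\phi$ from columns to integers, put $G(\phi)=\sum_{i<j}\beta_{ij}\operatorname{sgn}(\phi_j-\phi_i)$. This is the expected saving from sorting by $\phi$ and breaking ties uniformly, so $G(\phi)\le\Gamma$. The saving of the schedule $w_i=K^{-\phi_i}$ tends to $G(\phi)$ as $K\to\infty$. For every $K$, (3) bounds its variance factor by

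$$U(\phi)=\frac4L\Big(\sum_a\sqrt{|\phi^{-1}(a)|}\Big)^2.$$

It suffices to find $\phi$ with $G(\phi)>\gamma\Gamma$ and $U(\phi)=O(L^\gamma)$.

Set $k=\lfloor\gamma m\rfloor+3$, so that $2^k\le16L^\gamma$. If $k\ge m$, take $\phi_i=i$, which has $G=\Gamma$ and $U=4L\le64L^\gamma$. Otherwise draw $\phi$ from Algorithm 1.

**Step 1: the mean saving.** Fix $r$. The geometric law of $A_1$ is stationary for the counter. Consider columns $i$ and $i+d$, and let $D\sim\mathrm{Binomial}(d,p)$ count the updates between them that are not holds. If $D=0$, the two counters agree.

Condition on a value $D\ge1$. With probability $q^D$ there is no reset, and $A_{i+d}>A_i$. For $0\le a<D$, with probability $(1-q)q^a$ there is a last reset followed by exactly $a$ advances, and $A_{i+d}=a$. These events are independent of $A_i$, and $\mathbb E\operatorname{sgn}(a-A_i)=1-q^a-q^{a+1}$. Therefore

$$\mathbb E[\operatorname{sgn}(A_{i+d}-A_i)\mid D]=q^D+\sum_{a=0}^{D-1}(1-q)q^a\big(1-(1+q)q^a\big)=q^{2D}.$$

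Average over $D$. The independent block index increases with probability $1-(1-v)^d$, so

$$\mathbb E[\operatorname{sgn}(\phi_{i+d}-\phi_i)\mid r]=1-(1-v)^d+(1-v)^d\big[(1-p+pq^2)^d-(1-p)^d\big].$$

In both cases of line 2, this equals $z_s^d-z_r^d+\mathbf 1\{s<r\}$. The indices $r$ and $s$ are both uniform, and $\Pr(s<r)=k/m$. This proves (4), and hence $\mathbb E\,G(\phi)=k\Gamma/m$.

**Step 2: the cost.** Fix $r$ again. Put

$$\theta=1-q,\qquad h(a)=1+\theta^2a^2,\qquad H=\frac1L\sum_ih(A_i).$$

Comparison with an integral gives $\sum_{a\ge0}1/h(a)\le3/\theta$. Cauchy–Schwarz over the pairs (block, counter value), with weights $h(a)$, then gives

$$U(\phi)\le12\,B_LH/\theta.\tag{6}$$

We have $\theta\ge(1-q^2)/2$. If $s>r$, this gives $\theta\ge2^{-k-1}$. If $s<r$, then $1-q^2\ge z_r-z_s\ge2^{-s-1}$, so $\theta\ge2^{-s-2}$. In both cases $p\theta\ge2^{-s-2}$.

Since $\Pr(\theta A_i\ge y)\le e^{-y}$ for $y\ge0$, we have $\mathbb Eh(A_i)\le3$ and $\mathbb Eh(A_i)^2\le29$. Let $\mathcal E$ be the event of a reset between $i$ and $i+d$. Both $\mathcal E$ and $h(A_{i+d})\mathbf 1_{\mathcal E}$ are independent of $A_i$. Thus, by Cauchy–Schwarz,

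$$\operatorname{Cov}(h(A_i),h(A_{i+d}))\le\mathbb E[h(A_i)\mathbf 1_{\mathcal E^c}\,h(A_{i+d})]\le29(1-p\theta)^{d/2}.$$

Summing and using $L>2^{m-1}$ gives $\operatorname{Var}H\le116/(Lp\theta)\le928\cdot2^{s-m}$. By Chebyshev's inequality, $H\le34$ except with probability at most $2^{s-m}$.

If $s>r$, then $B_L=1$ and $B_L/\theta\le2^{k+1}$. If $s<r$, then $B_L-1$ is binomial with mean and variance at most $2^{m-r}$. So $B_L\le3\cdot2^{m-r}$ except with probability at most $2^{r-m}$. Since $s=r+k-m$, this bound gives $B_L/\theta\le12\cdot2^k$.

Call $\phi$ *cheap* if $U(\phi)\le12\cdot12\cdot34\cdot2^k$. By (6), after averaging over $r$, the probability that $\phi$ is not cheap is at most $\frac2m\sum_{j<m}2^{j-m}\le2/m$.

**Step 3: a single schedule.** Since $G\le\Gamma$, we have $\mathbb E[G(\phi)\mathbf 1\{\phi\text{ cheap}\}]\ge(k-2)\Gamma/m>\gamma\Gamma$. Some cheap $\phi$ therefore has $G(\phi)>\gamma\Gamma$, and it satisfies $U(\phi)\le10^5L^\gamma$. ∎

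### Proof of Proposition 4.1

**(a)** Among product distributions, the true marginals minimize cross-entropy. Hence $\mu^*$ is optimal at every step $(M,i)$. We compute its predictions.

Flipping a masked source bit together with its partner in the same column preserves both the data law and the visible columns. Its marginal is therefore $1/2$. If a check bit and one of its source columns are both masked, flip the check bit and one source in that column. This shows that the check bit also has marginal $1/2$. Such bits have loss $\log2$.

A check bit with all sources visible has marginal $1/4$ or $3/4$. Its loss is $\log\frac43+\xi\log3$, with mean $\log2-\eta$. A padding bit has a loss of the same form in every order, with its own value in place of $\xi$. Summing over bits proves (a).

**(b)** The coordinate of $\hat g$ for a bit in column $i\in M$ is $W_i$ times the difference between its predicted probability and its value. Given $(M,W)$, this difference has mean zero and second moment $3/16$ or $1/4$. Summing over coordinates gives the first claim.

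Given $(M,W)$, each bit loss is either constant or has variance $\nu$, and the nonconstant losses are independent. Between $b/2$ and $b$ of them are nonconstant in each masked column. This gives the second claim.

**(c)** By (2), $V$ is convex in the order law, so $V(\bar P)\le\mathbb E_xV(P_x)$.

Fix $\pi$ and put $X_\pi=LL_\pi(x;\mu)-LL_\pi(x;\mu^*)$. At a step $(M,i)$, split the bits of column $i$ into two groups: the second source bit of each pair, and all other bits. Each group contains at most one bit per rule. Given $x_{M^c}$, the bits within a group are therefore independent, with marginals $\mu^*$. So the likelihood ratio $\mu/\mu^*$ of each group has conditional mean 1. By Cauchy–Schwarz,

$$\mathbb E\Big[\sqrt{\mu(x_i\mid x_{M^c})/\mu^*(x_i\mid x_{M^c})}\ \Big|\ x_{M^c}\Big]\le1.$$

Iterating along $\pi$ gives $\mathbb Ee^{X_\pi/2}\le1$. Jensen's inequality then yields

$$\mathbb E\max_\pi X_\pi\le2\log\sum_\pi\mathbb Ee^{X_\pi/2}\le2\log L!.$$

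By the computation in (a),

$$-LL_\pi(x;\mu)=C(\pi)+Y_0-Y_\pi\log3-X_\pi.$$

Here $Y_0$ is the centered padding loss, which does not depend on $\pi$, and $Y_\pi$ is the sum of $\frac14-\xi$ over the respected rules. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y_\pi}\le e^{\lambda^2n/8}$, and hence $\mathbb E\max_\pi Y_\pi\le\sqrt{(n\log L!)/2}$.

Now draw $\pi\sim P_x$, bound $X_\pi$ and $Y_\pi$ by their maxima, and take expectations. Since $\log3<\sqrt2$, the claim follows. ∎

### Proof of Proposition 3.3

Let $F(y)=y\log y$, with $F(0)=0$. For $d\ge1$ define

$$\omega_d=\int_0^1\!\!\int_d^{d+1}\frac{dz\,dy}{z-y}=F(d+1)-2F(d)+F(d-1)>0.$$

Telescoping gives $\sum_{d<j}\omega_d=F(j)-F(j-1)\le1+\log j$, and then $\sum_{i<j}\omega_{j-i}=L\log L$. Put

$$Q(\pi)=\frac1{L\log L}\sum_{i<j}\omega_{j-i}\,\sigma_{ij}(\pi).$$

**Step 1: few columns are profitable at any mask.** For nonempty $M$, let $E=\bigcup_{i\in M}[i-1,i]$, with connected components $[c_l,d_l]$. Define

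$$h_M(y)=\mathrm{p.v.}\!\int_E\frac{dz}{z-y}=\sum_l\log\frac{|y-d_l|}{|y-c_l|}.$$

On each $(c_l,d_l)$, this function runs continuously from $+\infty$ to $-\infty$. Inside $E$, the equation $h_M(y)=\lambda$ is equivalent to

$$\prod_l(y-d_l)+e^\lambda\prod_l(y-c_l)=0.$$

The degree equals the number of components, so each component contains exactly one root $y_l$, and there are no others. By Vieta's formula, the roots sum to $(\sum_ld_l+e^\lambda\sum_lc_l)/(1+e^\lambda)$. Hence, for every real $\lambda$,

$$\big|\{y\in E:h_M(y)>\lambda\}\big|=\sum_l(y_l-c_l)=\frac{|M|}{1+e^\lambda}.\tag{7}$$

For $i\in M$, put $g(M,i)=\int_{i-1}^ih_M(y)\,dy$. Jensen's inequality and (7) give

$$\sum_{i\in M}(g(M,i)-\lambda)_+^2\le\int_E(h_M-\lambda)_+^2\le\int_0^\infty2\tau Le^{-\lambda-\tau}\,d\tau=2Le^{-\lambda}.\tag{8}$$

**Step 2: a bound for every order law.** The contribution of $[i-1,i]$ to $g(M,i)$ vanishes by symmetry, so

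$$g(M,i)=\sum_{j\in M\setminus\{i\}}\operatorname{sgn}(j-i)\,\omega_{|j-i|}.$$

Along an order, each pair contributes once, when its first member is decoded. The sum of $g$ over the steps of $\pi$ is therefore $L\log L\cdot Q(\pi)$. For any order law $P$, use $g\le\lambda+(g-\lambda)_+$, then Cauchy–Schwarz for each $M$, then (8) and (2):

$$L\log L\cdot\mathbb E_PQ=\sum_{M,i}f_P(M,i)g(M,i)\le\lambda L+\sqrt{2Le^{-\lambda}}\sqrt{LV(P)}.$$

Choosing $\lambda=\log(V(P)/2)$ makes the last term $2L$. Rearranging,

$$V(P)\ge2e^{-2}L^{\mathbb E_PQ}.\tag{9}$$

**Step 3: a distribution with short columns.** Let $n=\lceil c_1L\log^3L\rceil$, where $c_1$ is a large absolute constant. Draw $n$ independent rules, choosing $(\{i\},j)$ for $i<j$ with probability $\omega_{j-i}/(L\log L)$. Then $\widehat Q(\pi)=2N(\pi)/n-1$ is an average of $n$ independent signs with mean $Q(\pi)$.

Put $\varepsilon=2\sqrt{L\log L/n}$. By Hoeffding's inequality, $\widehat Q(\pi)\le Q(\pi)+\varepsilon$ for all $\pi$, except with probability at most $L!\,L^{-2L}\le1/8$.

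A rule touches a given column with probability at most $2(1+\log L)/(L\log L)\le5/L$. By the Chernoff bound, every column meets at most $10n/L$ rules, except with probability at most $Le^{-5n/(3L)}<1/2$. Fix rules with both properties, and use the distribution of Section 4.

Then $b\le20n/L=O(\log^3L)$. The identity order respects every rule. By Proposition 4.1(a), $C$ has degree 2, with

$$\Gamma=\eta n/2,\qquad\bar C-C(\pi)=\Gamma\widehat Q(\pi).$$

Also $\bar C\le Lb\log2\le20n\log2$. This proves the first assertion.

Suppose that $\mathcal L(P,\mu)\le\bar C-\gamma\Gamma$. Proposition 4.1(c) gives $\mathbb E_{\bar P}Q\ge\gamma-\varepsilon-\Delta/\Gamma$. Both error terms are $O(c_1^{-1/2}/\log L)$, uniformly in $L\ge2$. For large $c_1$, their sum is at most $1/(20\log L)$. By (9),

$$V(P)\ge V(\bar P)\ge2e^{-2.05}L^\gamma\ge L^\gamma/4.\qquad∎$$

### Proof of Proposition 3.5

We construct a quadratic score that rewards a column only if the mask density jumps there and is nearly constant on both sides. Any mask has few such columns.

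Let $\delta=1/\lceil8/\gamma\rceil$, so that $\gamma/9\le\delta\le\gamma/8$. Put $R=\lfloor L/4\rfloor$ and $I=\{R+1,\dots,L-R\}$. Then $L/2\le|I|\le5R$.

Set $r_0=\delta^{-4}$ and $r_{j+1}=\lfloor(1+\delta)r_j\rfloor+1$. Let $\mathcal D$ be the possibly empty set of those $r_j$ that are at most $R$. Then $\sum_{r\in\mathcal D}1/r\le2/(\delta r_0)$. Every integer $d\in[r_0,R]$ satisfies $r\le d\le(1+\delta)r$ for some $r\in\mathcal D$.

Given a mask $M$, a column $i\in I$ and $1\le r\le R$, let $y_r^+(i)$ and $y_r^-(i)$ be the masked fractions of $\{i+1,\dots,i+r\}$ and $\{i-r,\dots,i-1\}$. For $i\in M\cap I$ define

$$g(M,i)=y_R^+(i)-y_R^-(i)-\delta^{-2}\sum_{r\in\mathcal D}\sum_\pm\big(y_r^\pm(i)-y_R^\pm(i)\big)^2,$$

and set $g(M,i)=0$ for $i\notin I$. Let $S(\pi)$ be the sum of $g$ over the steps of $\pi$, and let $\bar S$ be its mean under the uniform order.

**Step 1: the best order and the uniform order.** We have $g\le1$, and the identity order attains $1$ at every $i\in I$. Thus $\max_\pi S(\pi)=|I|$.

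Generate a uniform order from independent uniform transition times. Given the time of $i$, the other columns are masked independently with a common probability. So $y_R^+-y_R^-$ has mean zero, and $\mathbb E(y_r^\pm-y_R^\pm)^2\le1/(4r)$. The expected penalty is at most $1/(\delta^3r_0)=\delta$. Hence

$$-\delta|I|\le\bar S\le0.\tag{10}$$

**Step 2: few columns are profitable at any mask.** Fix $M$, and call $i\in M\cap I$ *active* if $g(M,i)>5\delta$. At an active column the penalty is below 1, so $|y_r^\pm-y_R^\pm|\le\delta$ for all $r\in\mathcal D$. If $r\le d\le(1+\delta)r$, then $|y_d^\pm-y_r^\pm|\le(d-r)/d\le\delta$. Therefore

$$|y_d^\pm(i)-y_R^\pm(i)|\le2\delta\qquad(i\text{ active},\ r_0\le d\le R).$$

Let $i<i'$ be active, with $d=i'-i-1\in[r_0,R]$. Both $y_d^+(i)$ and $y_d^-(i')$ equal the masked fraction strictly between $i$ and $i'$. Thus

$$y_R^-(i')\ge y_R^+(i)-4\delta>y_R^-(i)+\delta.$$

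Within any $R$ consecutive columns, select active columns greedily from the left, skipping the $r_0$ columns after each selection. The value $y_R^-\in[0,1]$ increases by more than $\delta$ between selections, so there are at most $1+1/\delta$ of them. Five such windows cover $I$. The number of active columns is therefore at most

$$5(r_0+1)(1+1/\delta)\le20\delta^{-5}.$$

For any order law $P$, bound $g$ by $1$ at active columns and by $5\delta$ at the other columns of $I$. Cauchy–Schwarz for each $M$, together with (2) and (10), gives

$$\mathbb E_PS-\bar S\le6\delta|I|+\sqrt{20\delta^{-5}\,LV(P)}.\tag{11}$$

**Step 3: realizing the score by data.** Each $g(M,i)$ is a polynomial of degree at most 2, with rational coefficients, in the indicators $\mathbf 1\{j\notin M\}$ for $j\ne i$. So $S$ is a constant plus a rational combination of the indicators that $\pi$ respects $(J,i)$, with $1\le|J|\le2$.

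For any set $T$ of two or three columns, every order respects exactly one of the rules $(T\setminus\{i\},i)$ with $i\in T$. Adding multiples of these identities makes all coefficients nonnegative and changes only the constant. After clearing denominators, we obtain a multiset of rules with $N=\lambda S+\mathrm{const}$ for some $\lambda>0$. By Proposition 4.1(a) and (10), its distribution has $C$ of degree 3, with

$$\bar C-C(\pi)=\eta\lambda(S(\pi)-\bar S),\qquad\Gamma\ge\eta\lambda|I|.$$

Repeating every rule $j$ times multiplies $\lambda$ and $\Gamma$ by $j$, and multiplies $\Delta$ by at most $\sqrt j$. We may therefore assume $\Delta\le\delta\Gamma$.

Suppose that $\mathcal L(P,\mu)\le\bar C-\gamma\Gamma$. Proposition 4.1(c) gives $\mathbb E_{\bar P}S-\bar S\ge(\gamma-\delta)|I|\ge7\delta|I|$. Applying (11) to $\bar P$,

$$V(P)\ge V(\bar P)\ge\frac{\delta^7|I|^2}{20L}\ge\frac{(\gamma/9)^7}{80}\,L.\qquad∎$$
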